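# Backward Stable QDWH without Pivoting

Claude

*Autonomous unpublished manuscript*

## Abstract

The QR-based dynamically weighted Halley iteration (QDWH) computes the polar decomposition in a doubly logarithmic number of steps. Its stability proof requires a row-wise backward stable QR factorization, which is obtained by pivoting. Whether QDWH can be run stably from normwise stable kernels, and hence in matrix multiplication time, has remained open. We show that it can, by applying the shift of each step in two stages. Following a recent analysis of the nonmonotone Newton–Schulz map in Muon, we interpret each computed step as right preconditioning, which lets us control the polar factor without inverting the iteration map. If the kernels have normwise error $\epsilon$, then $K$ steps have backward error $O(K\epsilon)$, with an absolute constant. For numerically nonsingular $n\times n$ matrices, this gives a deterministic backward stable polar decomposition in $O(n^{\omega+\eta}\log\log(1/\epsilon))$ operations in working precision, where $\omega$ is the matrix multiplication exponent and $\eta>0$ is arbitrary. The same routine computes a mixed backward–forward stable inverse with a constant number of kernel calls.

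## 1 Introduction

The polar decomposition $A=U|A|$, where $U^\top U=I$ and $|A|=(A^\top A)^{1/2}$, is the main step of spectral divide-and-conquer algorithms for the symmetric eigenvalue problem and the SVD (Nakatsukasa & Higham, 2013). These algorithms compute it with QDWH (Nakatsukasa et al., 2010), which takes at most six steps in double precision. A step consists of a QR factorization of the iterate stacked on a small multiple of the identity, followed by a matrix product.

The stability theory does not cover the kernels that make this iteration fast. There are two obstacles. First, Nakatsukasa & Higham (2012) need the backward error of the QR factorization to be small in each row, relative to that row. They obtain this from column pivoting together with row sorting or row pivoting. Parallel implementations use unpivoted QR (Li et al., 2018), and QR in matrix multiplication time (Demmel et al., 2007a) has only a normwise guarantee. Shah (2024, Section 1 and Remark 3) points out that QDWH is therefore known to be stable only at cubic cost. He uses Newton–Schulz instead, which needs logarithmically many steps in the condition number $\kappa$, and leaves the faster iterations open.

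**Table 1.** Stability results for polar and sign iterations on $n\times n$ matrices with $\kappa\le1/\epsilon$.

| Reference | Iteration | Kernel required | Order of step count | Cost per step |
|---|---|---|---|---|
| Kiełbasiński & Ziętak (2003); Byers & Xu (2008) | Scaled Newton | Inverse by complete pivoting or bidiagonalization | $\log\log(1/\epsilon)$ | $O(n^3)$ |
| Nakatsukasa & Higham (2012) | QDWH | Pivoted, row-wise stable QR | $\log\log(1/\epsilon)$ | $O(n^3)$ |
| Shah (2024), Hermitian input | Newton–Schulz | Normwise stable products | $\log\kappa+\log\log(1/\epsilon)$ | $O(n^{\omega+\eta})$ |
| **This paper** | QDWH | Normwise stable kernels, no pivoting | $\boldsymbol{\log\log(1/\epsilon)}$ | $\boldsymbol{O(n^{\omega+\eta})}$ |

Second, switching to the scaled Newton iteration does not avoid the difficulty. Its analysis needs inverses that are *mixed stable*, meaning that the computed inverse is close to the exact inverse of a nearby matrix. The usual inversion methods guarantee only one small residual, left or right (Du Croz & Higham, 1992). The fast inversion of Demmel et al. (2007a) has an error factor $\kappa^{O(\log n)}$. Shah (2024, Section 2.1) identifies this gap as well.

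This leaves two questions about algorithms that use normwise stable kernels in working precision:

*Q1) Can the QDWH iterates be computed so that the resulting polar decomposition is backward stable?*

*Q2) Can a mixed stable inverse be computed with a constant number of kernel calls?*

**Contributions.** We answer both positively.

- We evaluate a QDWH step by two unpivoted QR factorizations, each applying the square root of the shift. We show that the computed step is a right-preconditioned copy of a nearby matrix, and that the error in the preconditioner is small in the directions that matter. This viewpoint comes from Wang et al. (2026), who use it to analyze Muon when the singular-value map has no inverse.
- We prove that $K$ steps have backward error $O(K\epsilon)$ for inputs of any rank, and that numerically full-rank inputs need no more steps than in exact arithmetic. We also show that the usual evaluation formula cannot be proved stable from normwise assumptions. This settles Q1.
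- We prove that the same routine, with the shift removed after its first stage, returns a mixed stable inverse or pseudoinverse. This settles Q2.

**Outline.** Section 2 gives the algorithms and the error model. Sections 3–5 contain the preconditioning interpretation, the main results and their proofs. Section 6 compares the two-stage evaluation with the usual one, and Section 7 concludes. Further related work and routine proofs are in the appendices.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, scaled so that $\|A\|\le1$. Here $\|\cdot\|$ is the spectral norm, and all errors are relative to this scale. A *polar factor* of $X$ is a matrix $U$ with orthonormal columns such that $X=U|X|$. For any $W$ with orthonormal columns, define
$$
\rho_W(X)=\big\|X-W|X|\big\|_F .
$$
Since $W$ is an exact polar factor of $W|X|$, this quantity bounds the backward error of $W$. We write $[M;N]$ for $M$ stacked on $N$.

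### 2.1 Two-stage QDWH algorithm

**Definition 1 (QDWH map).** For $\ell\in(0,1]$, let $h\ge1$ be the unique solution of $h^3(h+2)\ell^2=2h+1$. Set
$$
q(x)=x\,\frac{2h+1+h^2x^2}{1+h(h+2)x^2}=x\chi(x),\qquad \chi(x)=\gamma+\frac{\beta}{x^2+\nu^4},
$$
where
$$
\gamma=\frac h{h+2},\qquad \beta=\frac{2(h+1)^2}{h(h+2)^2},\qquad \nu=\big(h(h+2)\big)^{-1/4}.
$$
The updated lower bound is $\ell^+=h^4\ell^3$. For a matrix, $q(X)=X\chi(|X|)$.

These are the weights $(a,b,c)=(2h+1,\,h^2,\,h(h+2))$ of Nakatsukasa et al. (2010). The usual evaluation is
$$
[X;\nu^2I]=[Q_1;Q_2]R,\qquad q(X)=\gamma X+\beta\nu^{-2}Q_1Q_2^\top. \tag{1}
$$
We keep the map $q$ and evaluate it as follows.

> **Algorithm 1.** $\mathsf{TwoQR}(X,\nu,\theta)$, for $\nu\in(0,1]$ and $\theta\in\{0,\nu\}$
>
> 1. $([\hat D;\hat J],R)\gets \mathrm{QR}([X;\nu I])$
> 2. $([\hat V_1;\hat V_2],T)\gets \mathrm{QR}([\hat D;\theta\hat J])$, omitting the lower blocks if $\theta=0$
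> 3. Solve the triangular systems $RZ_1=I$ and $T^\top Z_2^\top=I$
> 4. Return $Z=(Z_1Z_2)\hat V_1^\top$

In exact arithmetic, $Z=(X^\top X+\theta^2\nu^2I)^{-1}X^\top$.

> **Algorithm 2.** Two-stage QDWH, with input $A$, $\ell\in(0,1]$ and $K\ge1$
>
> 1. $X_0\gets A$, $\ell_0\gets\ell$
> 2. For $k=0,\dots,K-1$, obtain $\gamma_k,\beta_k,\nu_k$ and $\ell_{k+1}=\ell_k^+$ from Definition 1, and set
> $$X_{k+1}\gets\gamma_kX_k+\beta_k\,\mathsf{TwoQR}(X_k,\nu_k,\nu_k)^\top$$
> 3. Return $\hat U=X_K$ and the symmetric part $\hat H$ of $\hat U^\top A$

The following scalar facts are elementary and are verified in Appendix B.

**Lemma 1 (Properties of the QDWH map).**

**(i) Range.** *The map $q$ sends $[\ell,1]$ into $[\ell^+,1]$. Also $1\le h\le1/\ell$ and*
$$|1-q(x)|\le|1-x|\,(1-hx)^2 .$$

**(ii) Multiplier bounds.** *For $x,y>0$,*
$$q(x)\le\max\{1,x\},\qquad \frac1{\chi(x)}\le\max\{1,x^2\},\qquad \Big|\log\frac{q(x)}{q(y)}\Big|\le\Big|\log\frac xy\Big|.$$

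**(iii) Parameters.**
$$\tfrac13\le\gamma\le1,\qquad \tfrac43\nu^2\le\beta\le2\nu^2,\qquad \tfrac23\ell^{1/3}\le\nu\le\ell^{1/3}\le\ell^+,$$
$$2^{-8}(1-\ell^2)^3\le1-(\ell^+)^2\le(1-\ell^2)^3 .$$

**Challenges in analyzing unpivoted QDWH.** In (1), a normwise error $\epsilon$ is a relative error $\epsilon/\nu^2$ in the lower block. Algorithm 1 lowers the relative errors to $\epsilon/\nu$, which is still far above $\epsilon$. The framework of Nakatsukasa & Higham (2012) requires writing the computed step as $q(X+E)+F$ with $E$ and $F$ of order $\epsilon$. This amounts to inverting $q$. For $\ell<1$, however, $q$ has an interior maximum at $1/h$, and a computed singular value that overshoots this maximum has no nearby preimage. Proposition 2(ii) shows that the required representation can fail.

### 2.2 Assumptions

We assume the following bounds, with one parameter $\epsilon$, for all matrix sizes that occur.

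**Assumption 1 (Products and sums).** The computed values of $MN$ and $aM+bN$ have Frobenius norm errors at most $\epsilon\|M\|\|N\|$ and $\epsilon(|a|\|M\|+|b|\|N\|)$, respectively.

**Assumption 2 (Normwise stable QR).** $\mathrm{QR}(M)$ returns $\hat Q$ and a square upper triangular $R$. For some $Q$ with orthonormal columns, $\|\hat Q-Q\|_F\le\epsilon$ and $\|QR-M\|_F\le\epsilon\|M\|$.

**Assumption 3 (Triangular solves).** For nonsingular triangular $R$, the computed solution of $RZ=I$ satisfies $\|RZ-I\|_F\le\epsilon\|R\|\|Z\|$.

Conventional multiplication, unpivoted Householder QR and substitution satisfy these with $\epsilon=m^{O(1)}u$, where $u$ is the unit roundoff (Higham, 2002, Chapters 3, 8 and 19). We ignore overflow and underflow. We treat $\gamma,\beta,\nu$ as exact, since relative errors $O(u)$ in them change every value of $q$ by a relative amount $O(u)$.

Throughout, $C$ denotes a sufficiently large absolute constant and $c_0>0$ a sufficiently small one. Their values may change between occurrences, and $a\lesssim b$ means $a\le Cb$. In a matrix equation, **$O(t)$ denotes a matrix of Frobenius norm at most $Ct$.** None of these constants depends on the dimensions.

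## 3 Preconditioning interpretation

**Main viewpoint.** Wang et al. (2026) meet the same obstruction in Muon, whose Newton–Schulz map is nonmonotone. They avoid inverting the map by writing its output as $XP$ with $P\succ0$, and then use only the spectral bounds of $P$ and the alignment it induces. We carry this over to rounding errors. An exact QDWH step is $XP$ with $P=\chi(|X|)$, and we charge the large errors of the computed step to $P$.

**Location of the errors.** The first QR factorization splits the problem into two triangular factors, each with condition number $O(1/\nu)$. Line 3 of Algorithm 1 makes the right residual small for $R$ and the left residual small for $T$. Both residuals therefore land between $R^{-1}$ and $T^{-1}$.

**Proposition 1.** *Let Assumptions 1–3 hold, with $\|X\|\le2$ and $\epsilon\le c_0\nu$. If $\theta=0$, assume also $\sigma_{\min}(X)\ge\nu^2\ge\epsilon/c_0$. Let $[D;J]$ and $V=[V_1;V_2]$ be the exactly orthonormal factors that Assumption 2 associates with lines 1 and 2 of Algorithm 1. Put $\tilde X=V_1TR$ and $H=|\tilde X|$.*

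**(i) Structure of the computed factors.** *We have $\|R\|,\|T\|\lesssim1$ and $\|R^{-1}\|,\|T^{-1}\|\lesssim1/\nu$. Moreover,*
$$
\tilde X=X+O(\epsilon),\qquad V_1T=D+O(\epsilon),\qquad JR=\nu I+O(\epsilon), \tag{2}
$$
$$
Z=R^{-1}(I+\Delta)T^{-1}V_1^\top+O(\epsilon/\nu^2),\qquad \Delta=O(\epsilon/\nu). \tag{3}
$$

**(ii) Right-preconditioned form.** *Let $\theta=\nu$, with $\gamma,\beta,\nu$ from Definition 1. The computed value $X_{\rm new}$ of $\gamma X+\beta Z^\top$ satisfies*
$$
X_{\rm new}=\tilde X\,\chi(H)\,(I+\Xi)+O(\epsilon), \tag{4}
$$
*where*
$$
H\Xi=O(\epsilon),\qquad \Xi H=O(\epsilon),\qquad \Xi=O(\epsilon/\nu). \tag{5}
$$

*Proof.* **(i)** Assumptions 1 and 2 give
$$
[D;J]R=[X;\nu I]+O(\epsilon),\qquad VT=[D;\theta J]+O(\epsilon). \tag{6}
$$
These imply $\|R\|,\|T\|\lesssim1$ and (2).

Set $G=(H^2+\nu^2I)^{1/2}$. We have $[D;J]R=[\tilde X;\nu I]+O(\epsilon)$ and $\|Gv\|\ge\nu\|v\|$. Therefore
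$$
\tfrac12\|Gv\|\le\|Rv\|\le2\|Gv\|\qquad\text{for all }v, \tag{7}
$$
and in particular $\|R^{-1}\|\le2/\nu$.

If $\theta=\nu$, then $\sigma_{\min}([D;\nu J])\ge\nu$, so $\|T^{-1}\|\le2/\nu$. If $\theta=0$, then $V=V_1$ and $\sigma_{\min}(\tilde X)\ge\nu^2/2$. Hence
$$\|TRv\|=\|Hv\|\ge\tfrac\nu3\|Gv\|\ge\tfrac\nu6\|Rv\|,$$
which gives $\|T^{-1}\|\le6/\nu$.

Let $\Delta_1=RZ_1-I$. Assumption 3 gives $\|\Delta_1\|_F\le\epsilon\|R\|\|R^{-1}\|(1+\|\Delta_1\|_F)$, so $\Delta_1=O(\epsilon/\nu)$. The same argument for $T^\top$ gives $\Delta_2=Z_2T-I=O(\epsilon/\nu)$. Thus
$$Z_1Z_2=R^{-1}(I+\Delta_1)(I+\Delta_2)T^{-1},\qquad \|Z_1\|,\|Z_2\|\lesssim1/\nu .$$
Rounding the two products and replacing $\hat V_1$ by $V_1$ each contribute $O(\epsilon/\nu^2)$. This proves (3).

**(ii)** By (6) and $\nu\|R^{-1}\|\le2$,
$$V_2TR=\nu^2I+O(\nu\epsilon)+O(\epsilon)R=\nu^2I+ER,\qquad E=O(\epsilon).$$
Let $N=H^2+\nu^4I$. Taking the Gram matrix of $VTR=[\tilde X;\nu^2I+ER]$ gives
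$$
N=R^\top(T^\top T-\Theta)R,\qquad \Theta=\nu^2R^{-\top}E+\nu^2E^\top R^{-1}+E^\top E=O(\nu\epsilon).
$$
So $R^{-1}=N^{-1}R^\top(T^\top T-\Theta)$. Since $V_1=\tilde XR^{-1}T^{-1}$,
$$
V_1T^{-\top}=\tilde XR^{-1}(T^\top T)^{-1}=\tilde XN^{-1}R^\top\big(I-\Theta(T^\top T)^{-1}\big).
$$
Here $\Theta(T^\top T)^{-1}=O(\epsilon/\nu)$. Substituting into the transpose of (3) yields
$$
Z^\top=\tilde XN^{-1}\big(I+R^\top\Gamma R^{-\top}\big)+O(\epsilon/\nu^2),\qquad \Gamma=O(\epsilon/\nu).
$$

Because $\beta\le2\nu^2$ and $\|Z\|\lesssim\nu^{-2}$, the last error term and the rounding of $\gamma X+\beta Z^\top$ contribute $O(\epsilon)$ to $X_{\rm new}$. As $\chi(H)=\gamma I+\beta N^{-1}$, equation (4) holds with
$$
\Xi=\phi(H)R^\top\Gamma R^{-\top},\qquad 0<\phi(x)=\frac{\beta}{\gamma(x^2+\nu^4)+\beta}\le\frac{6\nu^2}{x^2+\nu^2}.
$$
The last inequality uses $\gamma\ge1/3$ and $\beta\le2\nu^2$. By (7),
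$$
G\,\Xi\,G=\big(G^2\phi(H)\big)\,(RG^{-1})^\top\,\Gamma\,(GR^{-1})^\top=O(\nu\epsilon).
$$
Now (5) follows from $\|HG^{-1}\|\le1$ and $\|G^{-1}\|\le1/\nu$. ∎

**Recovery of the original problem.** The error $\Xi$ can move singular values by a relative amount $\epsilon/\nu$. Later steps send the singular values to one, so only the effect on the polar factor remains. Lemma 2 below shows that this effect is governed by $H\Xi$ and $\Xi H$, both of which are $O(\epsilon)$.

## 4 Main results

**Theorem 1 (Polar decomposition).** *Under Assumptions 1–3, run Algorithm 2 with $\|A\|\le1$ and $K^2\epsilon\le c_0\ell^{1/3}$. Let $W$ be any polar factor of the computed $X_K$.*

**(i) Backward error.** *For $A$ of any rank,*
$$\big\|A-W|A|\big\|_F\le CK\epsilon .$$

**(ii) Convergence.** *If also $\epsilon\le\ell\le\sigma_{\min}(A)-C\epsilon$ and $1-\ell_K\le\epsilon$, then*
$$
\|\hat U^\top\hat U-I\|\le C\epsilon,\qquad \|A-\hat U\hat H\|\le CK\epsilon,\qquad \big\|\hat H-|A|\big\|\le CK\epsilon .
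$$
*For $\ell\ge\epsilon$, the least $K\ge1$ with $1-\ell_K\le\epsilon$ is $O(\log\log(1/\epsilon))$. It satisfies the hypothesis on $K$ whenever $\epsilon$ is below an absolute constant.*

**Discussion: polar decomposition.**

- ***Stability guarantee.*** To our knowledge, this is the first backward stability result for QDWH that needs only normwise stable kernels. It also improves the guarantee in conventional arithmetic. The row-wise bound for pivoted QR contains growth factors whose general bound is exponential in $n$ (Cox & Higham, 1998), whereas Theorem 1 contains none.
- ***Cost.*** The stopping index is the one used in exact arithmetic, so six steps still suffice in double precision. The proof uses a step only through (4) and (5). Any step with forward error $O(\epsilon)$ is therefore covered, with $\Xi=0$. The usual formulas have this property once $\nu^4\ge1/100$, because the stacked matrix is then well conditioned. For $\ell\ge10^{-16}$, only the first two steps need Algorithm 1.
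- ***Rank condition.*** Part (ii) needs numerical full rank. This can be enforced with high probability by adding Gaussian noise of size $m^{O(1)}\epsilon$ (Sankar et al., 2006), which adds that much to the backward error. We do not give a deterministic convergence guarantee for numerically singular inputs.

Taking $\theta=0$ removes the shift after it has produced the preconditioner $R^{-1}$.

**Theorem 2 (Inversion).** *Under Assumptions 1–3, let $\|A\|\le1$ and $\sigma_{\min}(A)\ge\nu^2\ge\epsilon/c_0$. Then $Z=\mathsf{TwoQR}(A,\nu,0)$ satisfies*
$$
Z=(A+E)^\dagger+F,\qquad \|E\|_F\le C\epsilon,\qquad \|F\|_F\le C\epsilon/\nu^2 .
$$
*If $A$ has full column rank and $\epsilon\|A^\dagger\|_F\le c_0/4$, one further QR factorization and one triangular solve find an admissible $\nu$ with $\nu^{-2}\le4\|A^\dagger\|_F$.*

**Discussion: inversion.** For square $A$, both $\|ZA-I\|_F$ and $\|AZ-I\|_F$ are then $O(\epsilon\|A^{-1}\|_F)$. Even the correctly rounded inverse carries a forward term such as $F$. One small residual already follows from a single QR factorization and a triangular solve. The new conclusion is mixed stability, which is the hypothesis under which Nakatsukasa & Higham (2012) prove the scaled Newton iteration backward stable.

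**Corollary 1 (Matrix multiplication time).** *Fix $\eta>0$. For $n\times n$ inputs, Theorems 1 and 2 hold with $\epsilon=n^{O(1)}u$ for deterministic algorithms in working precision. The polar decomposition costs $O(n^{\omega+\eta}\log\log(1/\epsilon))$ operations, and the inverse costs $O(n^{\omega+\eta})$. The constants here may depend on $\eta$.*

## 5 Stability analysis

We first show how backward error passes through a perturbed right preconditioner. We then prove the two theorems. Corollary 1 is proved in Appendix B.

### 5.1 Key insight

**Lemma 2 (Alignment under right preconditioning).** *Let $H=|X|$, and let $P\succ0$ commute with $H$. Let $Y=XP(I+\Xi)$ with $\|\Xi\|\le1/2$. For every $W$ with orthonormal columns,*
$$
\rho_W(X)\le\|P^{-1}\|\,\rho_W(Y)+3\|H\Xi\|_F+2\|\Xi H\|_F .
$$

*Proof.* Take polar decompositions $X=UH$ and $Y=U'H'$, and put
$$B=(U-U')H,\qquad S=HP\succeq0,\qquad L=U'H'U'^\top\succeq0 .$$
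Then $L=U'Y^\top$ and $LU'=Y$, so $LB=U'Y^\top X-YH$. The definition of $Y$ gives
$$Y^\top X=HS+\Xi^\top HS,\qquad YH=XS+Y(I+\Xi)^{-1}\Xi H .$$
Consequently,
$$
LB+BS=LB_1+B_2S,\qquad B_1=-U'(I+\Xi)^{-1}\Xi H,\qquad B_2=U'\Xi^\top H .
$$
Write this equation in orthonormal eigenbases of $L$ and $S$, with eigenvalues $l_i$ and $s_j$. If $s_j>0$, then $B_{ij}$ is a convex combination of $(B_1)_{ij}$ and $(B_2)_{ij}$. If $s_j=0$, then $B_{ij}=0$, because $\ker S=\ker H$. Hence
$$
\|(U-U')H\|_F\le\|B_1\|_F+\|B_2\|_F\le2\|\Xi H\|_F+\|H\Xi\|_F . \tag{8}
$$

Next, $U^\top Y=PH(I+\Xi)$, so $H=P^{-1}U^\top Y-H\Xi$. Transposing gives
$$H=H'U'^\top UP^{-1}-\Xi^\top H .$$
Since $\|(U'-W)H'\|_F=\rho_W(Y)$ and $\|U'-W\|\le2$,
$$
\|(U'-W)H\|_F\le\|P^{-1}\|\,\rho_W(Y)+2\|H\Xi\|_F . \tag{9}
$$
Adding (8) and (9) bounds $\rho_W(X)=\|(U-W)H\|_F$ as claimed. ∎

**Discussion.** The lemma needs no monotonicity of the singular-value map and no rank condition. The map enters only through the lower bound on $P$, which is also the constant in the alignment estimate of Wang et al. (2026, Lemma 2). Inequality (8) is a weighted counterpart of the multiplicative perturbation bounds of Li (1997), and the Sylvester equation technique comes from that work.

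For additive errors we use the inequality $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$ of Araki & Yamagami (1981). It extends to rectangular matrices by padding with zero columns, and gives
$$
\rho_W(X)\le\rho_W(Y)+(1+\sqrt2)\|X-Y\|_F . \tag{10}
$$

### 5.2 Proof of Theorem 1

Put $\delta=\epsilon\ell^{-1/3}$, so that $\epsilon\le\delta$ and $K^2\delta\le c_0$. Lemma 1(iii) gives $\ell_k\ge\ell$ and $\epsilon/\nu_k\le\frac32\delta$. As long as $\|X_k\|\le2$, Proposition 1 gives
$$
\tilde X_k=X_k+O(\epsilon),\qquad Y_k=\tilde X_kP_k(I+\Xi_k),\qquad X_{k+1}=Y_k+O(\epsilon). \tag{11}
$$
Here $P_k=\chi_k(|\tilde X_k|)$ and $\Xi_k$ satisfies (5). In particular, $\|\Xi_k\|\le C\delta\le1/2$.

**Step 1. Bounds on the iterates and preconditioners.** Let $m_k=\max\{1,\|X_k\|\}$. By (11) and $q_k(x)\le\max\{1,x\}$, both $\|\tilde X_k\|$ and $m_{k+1}$ are at most $(1+C\delta)m_k$. Starting from $m_0=1$, induction gives
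$$\|X_k\|,\ \|\tilde X_k\|\le e^{CK\delta}\le2 .$$
So (11) holds at every step. Lemma 1(ii) then gives $\|P_k^{-1}\|\le e^{CK\delta}$.

**Step 2. Propagation of the backward error.** Apply (10), Lemma 2 and (10) again to the three relations in (11). This gives
$$\rho_W(X_k)\le e^{CK\delta}\rho_W(X_{k+1})+C\epsilon .$$
Since $\rho_W(X_K)=0$, we obtain $\rho_W(A)\le CK\epsilon\,e^{CK^2\delta}\lesssim K\epsilon$. This proves (i).

**Step 3. Tracking the singular values.** Under the hypotheses of (ii), we claim that the singular values of $\tilde X_k$ lie in
$$[e^{-t_k}\ell_k,\ e^{t_k}],\qquad t_k=C(k+1)\delta . \tag{12}$$
For $k=0$, this follows from $\sigma_{\min}(A)\ge\ell+C\epsilon$ and $\|A\|\le1$.

Suppose that (12) holds for $k$. By Lemma 1(i) and (ii), the singular values of $\tilde X_kP_k=q_k(\tilde X_k)$ lie in $[e^{-t_k}\ell_{k+1},e^{t_k}]$. Multiplication by $I+\Xi_k$ changes them by a relative amount $O(\delta)$. The additive errors leading to $\tilde X_{k+1}$ do the same, because $\epsilon=\delta\ell^{1/3}\le\delta\ell_{k+1}$ and $t_k\le1$. This proves (12).

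**Step 4. The last iteration.** Since $\ell\ge\epsilon$, we have $\delta\le\epsilon^{2/3}$, and so $K\delta\le\sqrt{c_0\delta}\le\epsilon^{1/3}$. Lemma 1(iii) and $1-\ell_K\le\epsilon$ give $1-\ell_{K-1}\le8\epsilon^{1/3}$.

By (12) and $1\le h_{K-1}\le1/\ell_{K-1}$, every singular value $x$ of $\tilde X_{K-1}$ satisfies
$$|1-x|+|1-h_{K-1}x|\lesssim\epsilon^{1/3}.$$
Lemma 1(i) now gives $|1-q_{K-1}(x)|\lesssim\epsilon$. Also $\nu_{K-1}\ge1/2$, so $\Xi_{K-1}=O(\epsilon)$. All singular values of $\hat U=X_K$ are therefore within $C\epsilon$ of one. Thus $\|\hat U-W\|\lesssim\epsilon$ and $\|\hat U^\top\hat U-I\|\lesssim\epsilon$.

The identity
$$\hat U^\top A-|A|=(\hat U-W)^\top A+W^\top(A-W|A|)$$
gives $\|\hat H-|A|\|\lesssim K\epsilon$ after symmetrization and rounding. The residual bound follows from
$$A-\hat U\hat H=(A-W|A|)+(W-\hat U)|A|+\hat U(|A|-\hat H).$$

Finally, $\ell_{k+1}\ge\ell_k^{1/3}$ brings $\ell_k$ above $1/2$ in $O(\log\log(1/\epsilon))$ steps. The bound $1-\ell_{k+1}^2\le(1-\ell_k^2)^3$ then reaches $1-\ell_K\le\epsilon$ in $O(\log\log(1/\epsilon))$ more. For this $K$, we have $K^2\delta\le K^2\epsilon^{2/3}\le c_0$ when $\epsilon$ is small. ∎

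### 5.3 Proof of Theorem 2

Apply Proposition 1(i) with $X=A$ and $\theta=0$, so that $V=V_1$ has orthonormal columns. We split the error $\Delta$ in (3) using $I=D^\top D+J^\top J$.

**Step 1. The forward part.** By (2), $DT^{-1}=V+O(\epsilon/\nu)$. Hence $R^{-1}\Delta D^\top DT^{-1}V^\top=O(\epsilon/\nu^2)$, and
$$Z=R^{-1}(I+\Delta J^\top J)T^{-1}V^\top+O(\epsilon/\nu^2).$$

**Step 2. The backward part.** The first term is the pseudoinverse of
$$
A'=VT(I+\Delta J^\top J)^{-1}R=\tilde X-VT(I+\Delta J^\top J)^{-1}\Delta J^\top(JR).
$$
By (2), $\|JR\|\le2\nu$. As $\Delta=O(\epsilon/\nu)$, we get $A'=\tilde X+O(\epsilon)=A+O(\epsilon)$.

**Step 3. Choice of $\nu$.** Compute the triangular factor $R_0$ of $A$ and solve $R_0Z_0=I$. The singular values of $R_0$ are within $\epsilon$ of those of $A$. Also $Z_0=R_0^{-1}(I+\Delta_0)$ with $\|\Delta_0\|\lesssim\epsilon\|A^\dagger\|$. Thus $\|Z_0\|_F$ is within a factor of two of $\|A^\dagger\|_F$. The choice $\nu^{-2}=2\|Z_0\|_F$ lies between $\|A^\dagger\|_F$ and $4\|A^\dagger\|_F$, and is admissible. ∎

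## 6 Advantage of the two-stage evaluation

The next examples show why both the formula and the analysis had to change. They concern errors permitted by the normwise model. They do not assert that a particular library produces those errors.

**Proposition 2 (Three singular values).** *Let $\epsilon\le\ell\le1/4$ and $\kappa=1/\ell$, with $h,\nu$ from Definition 1. Both matrices below have norm one and condition number $\kappa$.*

**(i) The usual formula can be unstable.** *For $A=\operatorname{diag}(1,\nu^2,\ell)$, there is an error allowed by Assumption 2 in the first use of (1) with the following effect. Even if all other operations are exact, the polar factor $W$ of every later iterate satisfies*
$$\min_{S=S^\top}\|A-WS\|_F\ge\epsilon\kappa^{2/3}/10 .$$

**(ii) The two-stage step need not be mixed stable.** *For $A=\operatorname{diag}(1,1/h,\ell)$, there is an error allowed by Assumption 3 in Algorithm 2 such that every representation $X_1=q(A+E)+F$ has*
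$$\|E\|+\|F\|\ge\epsilon\kappa^{1/3}/3 .$$

*Proof.* We have $h\ge\ell^{-2/3}>5/2$, so $\ell^2/\nu^4=(2h+1)/h^2\le1$. Together with $\ell\le1/h$, this gives the stated condition numbers.

**(i)** Let $\Omega$ rotate the first two coordinates by $\varphi=\epsilon/(2\nu^2)\le1/2$. Since $\|\nu^2(\Omega-I)\|_F\le\epsilon$, the routine may return the exact factorization of $[A;\nu^2\Omega]$. Then
$$X_1=\gamma A+\operatorname{diag}(f_1,f_2,f_3)\,\Omega^\top,\qquad f_i=\frac{\beta A_{ii}}{A_{ii}^2+\nu^4}.$$
Here $f_2=\beta/(2\nu^2)\ge2/3$. The leading $2\times2$ block has positive determinant and trace in $(0,2]$. Its off-diagonal entries differ by $(f_1+f_2)\sin\varphi$.

The polar factor of this block is therefore a rotation by an angle $\psi$ with $|\tan\psi|\ge\frac13\sin\varphi$. This gives $|\sin\psi|\ge0.3\varphi$. Exact steps preserve the polar factor. For symmetric $S$, the norm $\|A-WS\|_F$ is at least that of the skew part of $W^\top A$, which equals
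$$\frac{(1+\nu^2)|\sin\psi|}{\sqrt2}\ge\frac{\epsilon}{10\nu^2}\ge\frac{\epsilon\kappa^{2/3}}{10}.$$

**(ii)** Perform every operation exactly, except that the $(2,2)$ entry of $Z_1$ is multiplied by $1+\epsilon/(2\nu)$. Assumption 3 permits this, because $\|R\|\ge1$ and $\|Z_1\|\ge(\ell^2+\nu^2)^{-1/2}\ge1/(2\nu)$. Since $q(1/h)=1$ and $\gamma/h\le1/3$,
$$(X_1)_{22}=1+\frac{\epsilon}{2\nu}\Big(1-\frac\gamma h\Big)\ge1+\frac{\epsilon\kappa^{1/3}}3 .$$
Lemma 1(ii) gives $\|q(A+E)+F\|\le1+\|E\|+\|F\|$, and the claim follows. ∎

At $\kappa=10^{12}$, part (i) permits a backward error of $10^7\epsilon$ for the usual formula. The bound in Theorem 1 depends on $\kappa$ only through the number of steps.

## 7 Conclusion

QDWH can be run backward stably without pivoting, in working precision, at the cost of a constant number of normwise stable kernel calls per step. Applying the shift in two stages confines the large rounding errors to a right preconditioner, where they have little effect on the polar factor. The same construction gives a mixed stable inverse. We have not optimized the constants or run numerical experiments. A deterministic treatment of numerically singular inputs and an end-to-end analysis of the resulting eigensolver are left for future work.

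## A Additional related work

**Repeated factorizations.** Shifted Cholesky QR (Fukaya et al., 2020) uses a shifted triangular factor as a right preconditioner for later factorizations, as line 1 of Algorithm 1 does. Its shift prevents breakdown, and its goal is a normwise stable QR factorization. Benner et al. (2022) use repeated factorizations inside a generalization of QDWH. Rump (2009) inverts ill-conditioned matrices by multiplicative preconditioning with extra-precise products. We are not aware of earlier uses of the square-root shift with oppositely oriented triangular solves.

**Other routes to fast decompositions.** An inverse or a polar decomposition can also be assembled from a full diagonalization. The algorithm of Shah (2024) provides one in nearly matrix multiplication time, with randomization and additional logarithmic factors. Sobczyk (2025) analyzes a deterministic fast tridiagonal reduction, which is another possible starting point. These routes need an eigensolver or a two-sided reduction, which QDWH-based methods are designed to replace. Simulating higher precision also stabilizes (1), but lies outside the working-precision model of Shah (2024, Remark 1).

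**Higher-order iterations.** Nakatsukasa & Freund (2016) replace the QDWH map by Zolotarev functions with several poles. We do not analyze those iterations.

## B Complete proofs

**Proof of Lemma 1.** The function $h^3(h+2)/(2h+1)$ increases from $1$ to $\infty$ on $[1,\infty)$, so $h$ is well defined. Its defining equation gives
$$h^3\ell^2=\frac{2h+1}{h+2}\in[1,2],\qquad h^2\ell^2=\frac{2h+1}{h^2+2h}\le1 .$$

**(i)** Comparing coefficients verifies the identities
$$
1-q(x)=\frac{(1-x)(1-hx)^2}{1+h(h+2)x^2},\qquad q(x)-\ell^+=\frac{h^2(x-\ell)(x-h\ell)^2}{1+h(h+2)x^2}.
$$
They prove (i), and also show that $q\le1$ on $[0,1]$.

**(ii)** On $(0,\infty)$, the function $\chi$ decreases and $x^2\chi(x)$ increases. Also $\chi(1)=1$. Together with $q\le1$ on $[0,1]$, these facts give the first two bounds. The third holds because $q(x)/x$ decreases and $xq(x)$ increases.

**(iii)** The bounds on $\gamma$ are immediate. We have
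$$\frac\beta{\nu^2}=\frac{2(h+1)^2}{h^{1/2}(h+2)^{3/2}}.$$
This is at most $2$ because $(h+1)^4\le h(h+2)^3$. It is at least $2(h+1)/(h+2)\ge4/3$ because $h(h+2)\le(h+1)^2$.

Next, $3^{-1/4}h^{-1/2}\le\nu\le h^{-1/2}$ and $2^{-1/6}\ell^{1/3}\le h^{-1/2}\le\ell^{1/3}$, which give the bounds on $\nu$. Also $(\ell^+)^3/\ell=(h^3\ell^2)^4\ge1$. Finally,
$$
1-\ell^2=\frac{(h-1)(h+1)^3}{h^3(h+2)},\qquad 1-(\ell^+)^2=\frac{(h-1)^3(h+1)}{h(h+2)^3}=\Big(\frac h{h+1}\Big)^8(1-\ell^2)^3 .
$$
Since $1/2\le h/(h+1)\le1$, the last claim follows. ∎

**Proof of Corollary 1.** We use two published results. For each $\eta>0$, there is a multiplication algorithm with cost $O(n^{\omega+\eta})$ and error at most $n^{O(1)}u\|M\|\|N\|$ (Demmel et al., 2007b). There is also a QR algorithm of the same cost that satisfies Assumption 2 with $\epsilon=n^{O(1)}u$ (Demmel et al., 2007a).

For Assumption 3, use the recursive triangular solver of Higham (1990). We include the short argument. Partition an upper triangular system $RZ=B$ into $2\times2$ blocks of nearly equal size. For $j=1,2$, solve $R_{22}Z_{2j}=B_{2j}$, form $B'_{1j}=B_{1j}-R_{12}Z_{2j}$, and solve $R_{11}Z_{1j}=B'_{1j}$. The lower triangular case is symmetric.

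The cost satisfies $t(n)\le4t(n/2)+O(n^{\omega+\eta})$. It is $O(n^{\omega+\eta})$ because $\omega+\eta>2$.

Let $e_n$ bound $\|RZ-B\|_F/(\|R\|\|Z\|)$, with $e_1\le u$. The product contributes an error of at most $n^{O(1)}u\|R\|\|Z\|$. The subtraction contributes at most
$$u\|B'_{1j}\|_F\le u(\sqrt n+e_{n/2})\|R\|\|Z\| .$$
Combining the four residual blocks gives $e_n\le4e_{n/2}+n^{O(1)}u$, so $e_n=n^{O(1)}u$.

Algorithm 1 makes a constant number of calls to these kernels, on matrices with at most $2n$ rows. The operation counts follow from Theorems 1 and 2. ∎
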